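# How Wide Must AdaNet's Subnetworks Be? A Width–Margin Tradeoff for Ensembles of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaNet algorithm grows a neural network from subnetworks with $B$ units per layer, while its generalization bound covers networks of any width. We determine the cost of this restriction for ReLU networks with $\ell_1$-bounded units, on bounded features that include a constant. Let $D=1/(\rho+B\rho^2)$, and let tildes hide powers of $\log(1/\rho)$. We construct a distribution that a network with two hidden layers separates with margin $\rho$, but on which every bounded function of $B$ linear measurements, even adaptively chosen ones, has correlation at most $\rho^{-4}\exp(-\tilde\Omega(D))$ with the label. Conversely, whenever a network of fixed depth has margin $\rho$, some ensemble of width-$B$ subnetworks has margin $\exp(-\tilde O(1+D))$. As a consequence, when its regularization is at the level suggested by its bound, AdaNet can halt in its first round unless $B$ is nearly linear in the sample size, on a problem where minimizing its objective over all widths gives vanishing error.

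## 1. Introduction

Boosting offers an appealing way to learn the architecture of a neural network. Small subnetworks are trained one at a time, and each is kept only if the fit it brings outweighs the complexity it adds. The AdaNet algorithm of Cortes et al. (2017) bases this decision on a generalization bound. For $\ell_1$ constraints the bound is independent of width: if a network of fixed depth has margin $\rho$, about $\rho^{-2}$ examples suffice to learn.

The algorithm searches a smaller set than the one its bound describes. It performs coordinate descent on a convex objective, and each candidate coordinate comes from a subnetwork with $B$ units per layer. The justification is that boosting needs only approximately optimal coordinates. This leaves open whether narrow subnetworks contain any useful coordinate when a wide network fits the data.

In this paper, we answer that question for ReLU networks with $\ell_1$-bounded units. Fix a depth with at least two hidden layers, and suppose that a network of that depth has margin $\rho$. As $\rho\to0$, the best margin of an ensemble of width-$B$ subnetworks is, in the worst case, as follows.

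| Width $B=\lceil\rho^{-a}\rceil$ | Worst-case margin of the best ensemble |
|---|---|
| $0\le a\le1$ | $\exp(-\rho^{-1+o(1)})$ |
| $1\le a<2$ | $\exp(-\rho^{-(2-a)+o(1)})$ |
| $a>2$ | $\rho^{1+o(1)}$ |

Widening the candidates from one unit to $1/\rho$ units changes the exponent only by logarithmic factors. Beyond that point the exponent decreases like $1/B$, and the margin is recovered only near $B=\rho^{-2}$, the order of the sample size. The lower bound is unconditional. It applies to candidates of any depth and with any activation, so a better optimizer for the subnetworks cannot avoid it.

Earlier work, including the sources of our techniques, is discussed in Appendix A. Sections 2 and 3 define the networks and the learning problem. Section 4 states the lower bound and the matching construction, and Section 5 derives their consequences for AdaNet. The proofs are in Appendix B.

## 2. Network architecture

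Inputs lie in the set $\mathcal X$ of vectors in $[-1,1]^{n_0}$ whose last coordinate is $1$. Write $t_+=\max\{t,0\}$. A *subnetwork of depth $k$ and width $B$* is a function
$$
x\mapsto W_k\big(W_{k-1}(\cdots(W_1x)_+\cdots)\big)_+,
$$
where $W_k$ has one row, the other matrices have at most $B$ rows, and every row has $\ell_1$ norm at most one. Depth $k$ thus means $k-1$ hidden layers. We denote this family by $\mathcal H_{k,B}$ and set
$$
\mathcal H_k=\bigcup_{B\ge1}\mathcal H_{k,B},\qquad
\mathcal F_{k,B}=\operatorname{conv}\Big(\bigcup_{s\le k}\mathcal H_{s,B}\Big).
$$
All these functions take values in $[-1,1]$, and $\mathcal H_k$ is convex and symmetric. It is the family $\mathcal H_k^*$ of Cortes et al. (2017) with $p=1$, ReLU activations, unit weight bounds and no limit on the layer sizes. Other weight bounds only rescale it. The family $\mathcal F_{k,B}$ contains the ensembles of any number of narrow subnetworks.

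We use three elementary facts.

* **(N1)** If $g_j\in U_j\mathcal H_{s,n_j}$, then $\sum_ja_jg_j\in U\mathcal H_{s,n}$ and $\sum_ja_j(g_j)_+\in U\mathcal H_{s+1,n}$, where $U=\sum_j|a_j|U_j$ and $n=\sum_jn_j$. This follows by placing the networks side by side.
* **(N2)** The constant $1$ is in $\mathcal H_{s,1}$. Since $g=g_+-(-g)_+$, we have $\mathcal H_{s,n}\subseteq2\mathcal H_{s+1,n}$ for $n\ge2$.
* **(N3)** Since $(g_+)_+=g_+$, we have $\mathcal H_s\subseteq\mathcal H_{s+1}$ for $s\ge2$.

Our lower bound covers a much larger family. A *$B$-query function* $G\colon\mathbb R^{n}\to[-1,1]$ is computed by reading $B$ real numbers $v_1\cdot x,\dots,v_B\cdot x$. Each vector $v_j$ may be any measurable function of the earlier answers, and the output may be any measurable function of all the answers. Every width-$B$ subnetwork agrees on $\mathcal X$ with a $B$-query function, as does every depth-$B$ decision tree with linear splits and values in $[-1,1]$.

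## 3. Learning problem

A sample $S$ of $m$ points is drawn i.i.d. from a distribution on $\mathcal X\times\{-1,+1\}$. The error of $f$ is $R(f)=\Pr[yf(x)\le0]$, and its *edge* is $\mathbb E[yf(x)]$.

A nonempty set $Z\subseteq\mathcal X\times\{-1,+1\}$ is *$(k,\rho)$-separable* if some $h\in\mathcal H_k$ satisfies $yh(x)\ge\rho$ on $Z$. A distribution is $(k,\rho)$-separable if its support is. We study
$$
\gamma_k(B,\rho)=\inf_Z\ \sup_{f\in\mathcal F_{k,B}}\ \inf_{(x,y)\in Z}yf(x),
$$
where $Z$ ranges over the $(k,\rho)$-separable sets in all dimensions. The two points $((\pm\rho,1),\pm1)$ show that $\gamma_k(B,\rho)\le\rho$. Equality holds for $k\le2$, since then $\mathcal H_k\subseteq\mathcal F_{k,1}$.

Throughout, $c$, $C$ and $\rho_0$ are positive absolute constants, and
$$
L=\log\frac1\rho,\qquad D=\frac1{\rho+B\rho^2}.
$$

## 4. Margin bounds

Our main result gives a single distribution that is hard for all widths at once.

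**Theorem 1 (Lower bound).** *For every $\rho\le\rho_0$ there is a $(3,\rho)$-separable distribution $\mathcal D_\rho$, in dimension $\rho^{-1}\le n_0\le\rho^{-5}$, such that for every $B\ge1$ and every $B$-query function $G$,*
$$
\big|\mathbb E[yG(x)]\big|\le\eta(B):=\rho^{-4}\exp(-cD/L).
$$

By linearity, the same bound holds for the edge, and hence for the margin, of every convex combination of such functions.

The construction hides the label in the scales of blocks of truncated Gaussian features. A wide layer estimates each scale accurately by averaging absolute values. The next lemma shows that a few linear measurements see only a very smooth function of the scale.

For $n\ge1$, let $K=2\sqrt{\log(4n)}$. For $t\in[-1,1]$, let $P_t$ be the law of $n$ independent $N(0,(1+t/8)^2)$ variables, each conditioned to lie in $[-K,K]$.

**Lemma 1.** *For every $B$-query function $G$ on $\mathbb R^n$ and every integer $d\ge1$, the function $t\mapsto\mathbb E_{P_t}[G]$ is uniformly within*
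$$
8d\exp\Big(-\frac{d^2}{2(d+B)}\Big)
$$
*of a polynomial of degree at most $d$ on $[-1,1]$.*

The absolute value, by contrast, is at distance of order $1/d$ from these polynomials. Taking $d$ close to $1/\rho$ produces the exponent in Theorem 1.

The next result shows that deeper targets cannot make this exponent substantially worse.

**Theorem 2 (Matching ensembles).** *Let $k\ge2$, $0<\rho\le1/2$ and $B\ge1$, and put $P=(k+L)^{Ck}$. For every $h\in\mathcal H_k$ there are $f\in\mathcal F_{k,B}$ and $0<W\le\exp(P(1+D))$ such that*
$$
\sup_{x\in\mathcal X}|h(x)-Wf(x)|\le\rho/2 .
$$
*If $B\ge P\rho^{-2}$, one can take $W\le P$.*

Its proof starts from a multilevel sampling lemma. Here $\|\cdot\|_\ell$ denotes the $L^\ell$ norm of a random variable, and all random networks take finitely many values.

**Lemma 2.** *Let $\ell\ge18$ be an integer and $A=\ell^5$. For every $s\ge1$, every $h\in\mathcal H_s$ and every integer $0\le j\le\ell^3$, there is a random $\hat h\in A^s\mathcal H_{s,A^s2^j}$ with*
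$$
\|\hat h(x)-h(x)\|_\ell\le A^s2^{-j/2}\qquad\text{for all }x\in\mathcal X .
$$

Up to logarithmic factors, sampling reaches accuracy $1/q$ with $q^2$ units, which is too coarse when $q<1/\rho$. We recover the missing accuracy with a polynomial of degree about $1/(q\rho)$ in functions of these coarse networks. Each monomial uses about $q/\rho$ units, and the coefficients are exponential in the degree. The choice $q\approx B\rho$ gives Theorem 2.

**Corollary 1 (Width–margin tradeoff).** *For all $k\ge3$, $B\ge1$ and $\rho\le\rho_0$,*
$$
\frac{cD}{L}-4L\ \le\ \log\frac1{\gamma_k(B,\rho)}\ \le\ (k+L)^{Ck}(1+D).
$$
*Moreover, $\gamma_k(B,\rho)\ge\rho\,(k+L)^{-Ck}$ when $B\ge(k+L)^{Ck}\rho^{-2}$.*

For fixed $k$, this gives the table in the introduction.

## 5. Algorithm

### 5.1. Objective function

Let $\Phi(t)$ be $e^t$ or $\log(1+e^t)$. For $f=\sum_jw_jh_j$, with $h_j$ of depth $k_j$, the AdaNet objective is
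$$
F(\mathbf w)=\frac1m\sum_{i=1}^m\Phi\big(1-y_if(x_i)\big)+\sum_j(\lambda r_{k_j}+\beta)|w_j|,
\qquad
r_k=2^{k-1}\sqrt{\frac{2\log(2n_0)}m}.
$$
Here $r_k$ is the upper bound on the Rademacher complexity $\mathfrak R_m(\mathcal H_k)$ given by Lemma 2 of Cortes et al. (2017). The objective mirrors their generalization bound when $\lambda$ is a constant.

AdaNet starts from $f_0=0$. In each round it tries candidate subnetworks with $B$ units per layer, whose units may also read the layer below in the existing network. It stops when no candidate decreases $F$. In the first round there is no existing network, so every candidate output lies in some $\mathcal H_{k,B}$.

### 5.2. Termination and sample complexity

**Theorem 3 (Early termination).** *Let $\rho\le\rho_0$, $\lambda\ge4\Phi'(1)$, $\beta\ge0$ and $m\le\eta(B)^{-2}$. With probability at least $1-\rho$ over $S\sim\mathcal D_\rho^m$, no linear combination of width-$B$ subnetworks, of any depths, has objective below $F(\mathbf 0)$. In that event AdaNet halts in its first round and returns $0$, however it generates its width-$B$ candidates.*

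The following standard guarantee shows that width is the obstacle. For unrestricted width we write $B=\infty$ and $\gamma_k(\infty,\rho)=\rho$.

**Theorem 4 (Learning bound).** *Let $k,m\ge2$, $\lambda\ge4\Phi'(1)$ and $\beta=0$, and let the distribution be $(k,\rho)$-separable. Restrict $F$ to subnetworks of depth at most $k$ and width at most $B$. With probability at least $1-\delta$, every $f$ whose objective is within $1/m$ of the infimum satisfies*
$$
R(f)\le\frac{C\lambda4^k\log m}{\gamma_k(B,\rho)}\sqrt{\frac{\log(2n_0)}m}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

Fix $\lambda\ge4\Phi'(1)$ and $\beta=0$, and take $\rho=m^{-1/2}\log^2m$ with $m$ large. On $\mathcal D_\rho$, minimizing $F$ over depth-three networks of all widths gives error $O(1/\sqrt{\log m})$ with high probability. Yet, for a small constant $c'>0$, AdaNet returns $0$ with high probability whenever
$$
B\le c'm/\log^6m .
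$$

This width is nearly the largest that is ever needed. For fixed $k$ and $\rho\ge m^{-1/2}$, Corollary 1 shows that $B=m\log^{O(k)}m$ makes the bound of Theorem 4 match the unrestricted bound up to logarithmic factors. This last statement concerns minimizers of the objective, and makes no claim about the greedy search.

With a smaller $\lambda$, the algorithm may leave $0$ by fitting noise and then reuse the units it has added. Theorem 1 still constrains it.

**Corollary 2 (Any regularization).** *Let $\rho\le\rho_0$. For every sample, all $\lambda,\beta\ge0$ and any choice of candidates, the network $f_T$ built by AdaNet in $T$ rounds has error $R(f_T)\ge\frac12-\frac12\eta(TB)$ on $\mathcal D_\rho$.*

The variant AdaNet.P connects each subnetwork only to its predecessor. Each of its units of depth at most $k$ is therefore a $kB$-query function. If its depth is at most $k$, its edge on $\mathcal D_\rho$ is at most $\eta(kB)\|\mathbf w\|_1$ after any number of rounds.

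## 6. Conclusion

For $\ell_1$-bounded ReLU networks of any fixed depth with at least two hidden layers, we determined the margin that narrow subnetworks can guarantee, up to logarithmic factors in the exponent. In the worst case, retaining AdaNet's width-free guarantee requires candidates about as wide as the sample is large. Three questions remain open: the exact logarithmic factors, the dependence on depth, and whether Corollary 2 can be strengthened for greedy growth with very small $\lambda$ and full reuse of earlier units.

## A. Related work

Three lines of research are close to this paper. The first studies the families $\mathcal H_k$ as function classes (Neyshabur et al., 2015; E and Wojtowytsch, 2020; Nakhleh and Nowak, 2026).

The second separates networks of different depths. Eldan and Shamir (2016), Daniely (2017), Parkinson et al. (2024) and Maiale (2026) prove lower bounds against sums of ridge functions, which corresponds to $B=1$ in Theorem 1. Safran (2026) separates all adjacent depths by bounding the width of a single network from below. Our ensembles have unlimited total width, and their members have unlimited depth. Exponentially small correlations of this general kind go back to Hajnal et al. (1993). The contribution of Theorem 1 is the nearly optimal dependence on $B$ and $\rho$ together, including for adaptive measurements.

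The third concerns polynomial approximation. Zhang et al. (2016), Goel et al. (2017) and Venturi et al. (2022) approximate norm-bounded networks by polynomials or shallow networks, at a cost that is exponential for nonsmooth activations. The case $B=1$ of Theorem 2 belongs to this line. The closest analogues of our tradeoff are the Boolean degree–weight tradeoffs of Bogdanov and Williamson (2017) and Huang and Viola (2022). For example, approximating AND on $n$ bits in degree $d$, for $d$ well above $\sqrt n$, takes weight $2^{\tilde\Theta(n/d)}$. A monomial there reads $d$ coordinates, whereas a subnetwork here reads $B$ arbitrary linear forms.

Separately, Rambhatla et al. (2021) observe that one large network often outperforms a boosted ensemble of smaller ones. We know of no earlier result that determines the width an ensemble's members need as a function of the margin.

Several of our tools are borrowed. Moment matching against the absolute value is due to Lepski et al. (1999) and Cai and Low (2011). Rotation invariance is a standard device in lower bounds for linear sketches (Hardt and Woodruff, 2013; Andoni et al., 2013), and Eldan and Shamir (2016) also use radial targets. Lemma 2 is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) applied to nested expectations, as in Syed and Wang (2023), with attention to the size and norm of the resulting network.

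## B. Proofs

We use the following classical results.

**(A1)** (Bernstein, 1914.) There is $b_0>0$ such that, for every $d\ge1$, the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $d$ is at least $b_0/d$. By Hahn–Banach duality (see Cai and Low, 2011), there are then probability measures $\nu_+,\nu_-$ on $[-1,1]$ whose moments agree up to order $d$ and which satisfy $\int|t|\,d\nu_+-\int|t|\,d\nu_-\ge2b_0/d$.

**(A2)** (Trefethen, 2013, Theorem 8.2.) Let $\mathcal E_\tau$ be the open ellipse with foci $\pm1$ and semi-axes $\cosh\tau$ and $\sinh\tau$. A function analytic and bounded by $M$ on $\mathcal E_\tau$ is within $2Me^{-d\tau}/(e^\tau-1)$ of a polynomial of degree at most $d$ on $[-1,1]$.

**(A3)** (Mohri et al., 2018, Theorems 3.3 and 5.8.) For a class $\mathcal G$ of $[-1,1]$-valued functions, with probability at least $1-e^{-mt^2/2}$, every empirical edge exceeds the true edge by at most $2\mathfrak R_m(\mathcal G)+t$. For any class $\mathcal G$ of real functions, with probability at least $1-\delta$, all $f\in\mathcal G$ satisfy
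$$
R(f)\le\frac1m\sum_i1_{y_if(x_i)\le1}+2\mathfrak R_m(\mathcal G)+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

### B.1. The lower bound

**Proof of Lemma 1.** If $B>d^2$, the stated bound exceeds $1$ and the zero polynomial suffices. Assume $B\le d^2$. Write $\sigma=1+t/8$ and
$$
p_\sigma(z)=\frac1{\sigma\sqrt{2\pi}}\,e^{-z^2/(2\sigma^2)} .
$$
We will continue $\mathbb E_{P_t}[G]$ analytically in $t$.

*Step 1: a formula for real $t$.* Let $z\sim N(0,\sigma^2I_n)$. Expanding $\prod_j(1-1_{|z_j|>K})$ gives
$$
\mathbb E_{P_t}[G]=\frac{\sum_{J\subseteq[n]}(-1)^{|J|}I_J(\sigma)}{\big(1-\int_{|u|>K}p_\sigma(u)\,du\big)^n},
\qquad
I_J(\sigma)=\mathbb E\Big[G(z)\prod_{j\in J}1_{|z_j|>K}\Big].\tag{1}
$$

Fix $J$ and reveal the coordinates $z_J$. The queries become linear forms in the other coordinates, plus known constants. Replace each query by its normalized component orthogonal to the earlier ones. If that component is zero, query any new orthogonal unit vector, unless the space is exhausted. This makes $B'=\min\{B,n-|J|\}$ orthonormal queries, whose answers determine the original answers.

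Given the past, the part of $z$ orthogonal to all revealed directions is an isotropic Gaussian of variance $\sigma^2$. The new answers $u_1,\dots,u_{B'}$ are therefore independent $N(0,\sigma^2)$ variables, independent of $z_J$. Hence, for a function $G_J$ bounded by one and not depending on $\sigma$,
$$
I_J(\sigma)=\int G_J(z_J,u)\prod_{j\in J}1_{|z_j|>K}\,p_\sigma(z_j)\prod_{r\le B'}p_\sigma(u_r)\,dz_J\,du .\tag{2}
$$

*Step 2: bounds for complex $t$.* Let $0<\tau\le1$ and $t\in\mathcal E_\tau$. Then $|\sigma-1|\le0.2$ and $|\operatorname{Im}\sigma|\le0.15\tau$, so $\phi=\arg\sigma$ satisfies $|\tan\phi|\le\tau/5$. It follows that
$$
\cos2\phi=\frac{1-\tan^2\phi}{1+\tan^2\phi}\ge e^{-\tau^2/10},
\qquad
\operatorname{Re}\sigma^{-2}=\frac{\cos2\phi}{|\sigma|^2}\ge\frac12 .
$$
Thus $|p_\sigma(z)|\le\frac12e^{-z^2/4}$, and
$$
\int|p_\sigma|=(\cos2\phi)^{-1/2}\le e^{\tau^2/20},
\qquad
\int_{|z|>K}|p_\sigma|\le\frac2Ke^{-K^2/4}\le\frac1{4n}.
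$$

By domination, (2) defines an analytic function of $t\in\mathcal E_\tau$, of modulus at most $(4n)^{-|J|}e^{B\tau^2/20}$. The numerator of (1) therefore has modulus at most $e^{1/4}e^{B\tau^2/20}$. The denominator is analytic, with modulus at least $(1-\frac1{4n})^n\ge3/4$. So (1) extends analytically to $\mathcal E_\tau$, where it is bounded by $2e^{B\tau^2/20}$.

*Step 3: approximation.* By (A2), the approximation error is at most $4\tau^{-1}\exp(B\tau^2/20-d\tau)$. Take $\tau=d/(d+B)$. Then $B\tau\le d$ and $\tau^{-1}\le2d$, so the error is at most $8d\,e^{-d\tau/2}$. ∎

**Proof of Theorem 1.** Set
$$
d=\Big\lfloor\frac{b_0}{1000\rho\sqrt L}\Big\rfloor,\qquad
n=\Big\lceil\Big(\frac{64d}{b_0}\Big)^2\Big\rceil,\qquad
\Delta=\frac{b_0}{40d},\qquad
N=\Big\lceil\frac{dK^2}{\Delta^2}\Big\rceil .
$$
For small $\rho$ we have $d\ge1$ and $K^2\le12L$.

*Step 1: one block.* Take $\nu_\pm$ from (A1) and let $\Pi_\pm=\int P_t\,d\nu_\pm(t)$. Polynomials of degree at most $d$ have the same integral under $\nu_+$ and $\nu_-$. By Lemma 1, every $B$-query function therefore satisfies
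$$
\big|\mathbb E_{\Pi_+}[G]-\mathbb E_{\Pi_-}[G]\big|\le16d\,e^{-d^2/(2(d+B))}.\tag{3}
$$

A wide network does distinguish the two laws. Let $a_0=\sqrt{2/\pi}$, and for $z\in[-K,K]^n$ define
$$
a(z)=\frac1n\sum_{j=1}^n|z_j|,\qquad g(z)=|a(z)-a_0|\in[0,K].
$$
A variable $X\sim N(0,\sigma^2)$ has $\mathbb E|X|=a_0\sigma\le1$. Conditioning removes an event of probability at most $1/(4n)$. By Cauchy–Schwarz, it changes $\mathbb E|X|$ by at most
$$
\frac1{4n}+\frac\sigma{2\sqrt n}\le\frac1{\sqrt n}.
$$
Under $P_t$ we also have $\operatorname{Var}a(z)\le\sigma^2/n$. Hence $\mathbb E_{P_t}|a(z)-a_0\sigma|\le3/\sqrt n$, and so
$$
\Big|\mathbb E_{P_t}[g]-\frac{a_0|t|}8\Big|\le\frac3{\sqrt n}.
$$
Writing $\mu_\pm=\mathbb E_{\Pi_\pm}[g]$, we obtain
$$
\mu_+-\mu_-\ge\frac{a_0b_0}{4d}-\frac6{\sqrt n}\ge4\Delta .
$$

*Step 2: the distribution.* Draw $y$ uniformly from $\{-1,+1\}$. Given $y$, draw independent blocks $z^{(1)},\dots,z^{(N)}$ from $\Pi_y$, and put
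$$
H=\frac1N\sum_{r=1}^Ng(z^{(r)})-\frac{\mu_++\mu_-}2 .
$$
Since $\mathbb E[yH\mid y]\ge2\Delta$, Hoeffding's inequality gives $\Pr[yH<\Delta\mid y]\le e^{-d}$. For each label, condition on the event $yH\ge\Delta$. Define $\mathcal D_\rho$ as the resulting law of $(x,y)$, where
$$
x=(z^{(1)}/K,\dots,z^{(N)}/K,1).
$$
The dimension $n_0=Nn+1$ has order $d^5L$, so it lies in $[\rho^{-1},\rho^{-5}]$ for small $\rho$.

*Step 3: separability.* Use $|t|=t_++(-t)_+$ and the constant feature. As a function of $x$, each $(a(z^{(r)})-a_0)/K$ lies in $3\mathcal H_2$. Thus each $g(z^{(r)})/K$ lies in $6\mathcal H_3$, and $H/(7K)\in\mathcal H_3$. The margin of this network is at least
$$
\frac{\Delta}{7K}=\frac{b_0}{280\,dK}\ge\rho .
$$

*Step 4: the edge.* First consider the distribution before conditioning on $yH\ge\Delta$. Change the blocks from $\Pi_+$ to $\Pi_-$ one at a time. When all other blocks are fixed, a $B$-query function of $x$ is a $B$-query function of the remaining block, so (3) applies to each of the $N$ changes. Conditioning then alters each class mean of $G$ by at most $2e^{-d}$. Therefore
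$$
\big|\mathbb E[yG(x)]\big|\le8Nd\,e^{-d^2/(2(d+B))}+2e^{-d}\le10Nd\,e^{-d^2/(2(d+B))}.
$$
For small $\rho$, we have $10Nd=O(d^4L)\le\rho^{-4}$. Finally,
$$
\frac{d^2}{2(d+B)}\ge\frac c{\rho\sqrt L+B\rho^2L}\ge\frac{cD}L .\qquad∎
$$

### B.2. The matching construction

**Proof of Lemma 2.** We induct on $s$. For $s=1$, take $\hat h=h$.

Let $h\in\mathcal H_{s+1}$ and put $a=A^s$. Write $h=\mathbb E[\xi g_+]$, where $\xi\in\{-1,0,1\}$ and $g\in\mathcal H_s$ are random. Given $g$, let $\hat g_0,\dots,\hat g_j$ be independent approximations from the induction hypothesis, at levels $0,\dots,j$. Put $\hat g_{-1}=0$ and
$$
Y_r=\xi\big((\hat g_r)_+-(\hat g_{r-1})_+\big),\qquad0\le r\le j .
$$
At each $x$, we have $\|\hat g_r-g\|_\ell\le a2^{-r/2}$ for all $r\ge-1$. Hence $\|Y_r\|_\ell\le3a2^{-r/2}$.

Let $\bar Y_r$ be the average of $2^{j-r}$ independent copies of $Y_r$. Symmetrization and the inequalities of Khintchine and Minkowski give
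$$
\|\bar Y_r-\mathbb EY_r\|_\ell\le2\sqrt\ell\,\|Y_r\|_\ell\,2^{-(j-r)/2}\le6\sqrt\ell\,a2^{-j/2}.
$$

Set $\hat h=\sum_r\bar Y_r$. Its mean is $\mathbb E[\xi(\hat g_j)_+]$, which is within $a2^{-j/2}$ of $h$. Thus
$$
\|\hat h-h\|_\ell\le7\sqrt\ell\,(j+1)\,a2^{-j/2}.
$$
By (N1), $\hat h\in2(j+1)a\,\mathcal H_{s+1,\,2(j+1)a2^j}$. Since $7\sqrt\ell\,(j+1)\le A$, the induction is complete. ∎

The next lemma converts coarse random approximations into an accurate deterministic one.

**Lemma 3.** *Let $k\ge2$, $0<\epsilon<1$ and $\ell=18+k+2\lceil\log_2(1/\epsilon)\rceil$, and let $q$ be an integer with $1\le q\le1/\epsilon$. Let $\mathcal V\supseteq\mathcal H_1$ be a set of real functions on $\mathcal X$, bounded by $U\ge1$. Suppose that for every $s<k$ and $g\in\mathcal H_s$ there is a random $\hat g\in\mathcal V$, taking finitely many values, with $\|\hat g(x)-g(x)\|_\ell\le1/q$ for all $x$.*

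*Put $Q=200kU^3/\epsilon^3$. There is a positive integer $d\le2\ell^{4k}/(q\epsilon)$ such that every $h\in\mathcal H_k$ is uniformly within $k\epsilon$ of a finite sum*
$$
\sum_jc_j\cos(u_j+\alpha_j),\qquad\sum_j|c_j|\le Q^d .
$$
*Here the $c_j$ and $\alpha_j$ are real, and each $u_j$ is a sum of at most $d$ functions $\theta v$ with $|\theta|\le q$ and $v\in\mathcal V$.*

**Proof.** For $d\ge1$, let $\mathcal P_d$ be the set of finite sums $\sum_jc_je^{\mathrm iu_j}$ with complex coefficients, $\sum_j|c_j|\le Q^d$, and $u_j$ as in the statement. These sets increase with $d$, are absolutely convex, and are closed under taking real parts. They satisfy $\mathcal P_d\mathcal P_{d'}\subseteq\mathcal P_{d+d'}$.

Let $\mathsf e(z)=\sum_{r<\ell}z^r/r!$. Since $Q\ge e$, we have $\mathsf e(f)\in\mathcal P_{\ell d}$ whenever $f\in\mathcal P_d$. For real $t$,
$$
|e^{\mathrm it}-\mathsf e(\mathrm it)|\le|t|^\ell/\ell! .
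$$

Put $\zeta=\epsilon^2/(200k)$. Our choice of $\ell$ gives $3^\ell/\ell!\le2^{-\ell}\le\zeta/2$. For $v\in\mathcal V$, the function $v^\circ=Q\sin(v/Q)$ lies in $\mathcal P_1$, and
$$
|v^\circ-v|\le\frac{U^3}{6Q}=\frac{\zeta\epsilon}6\le\frac\zeta{6q}.
$$
Let $j^*\ge0$ be the least integer with $q2^{j^*}\ge1/\epsilon$. Then $q2^{j^*}\le2/\epsilon$ and $j^*+1\le\ell$.

*Claim.* For $s\le k$, $h\in\mathcal H_s$ and $0\le j\le j^*$, there is a real $h_j\in\mathcal P_{\ell^{4s}2^j}$ with $|h_j-h|\le s2^{-j}/q$.

The lemma is the case $s=k$, $j=j^*$. We prove the claim by induction on $s$. For $s=1$, take $h_j=h^\circ$. For the inductive step, absolute convexity lets us assume that $h=g_+$, with $g\in\mathcal H_s$ and $s<k$. Put $M=\ell^{4s}$, and let $g_0,\dots,g_j$ be the approximations of $g$ from the induction hypothesis.

*Step 1: exponentials of $g_j$.* Fix a real $\omega$ with $|\omega|\le2q2^j$. Let $\delta_0=g_0$, and let $\delta_r=g_r-g_{r-1}$ for $r\ge1$. Put $n_r=2k2^{j-r}$ and $\theta_r=\omega/n_r$, so that $|\theta_r|\le q2^r/k$. Then
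$$
e^{\mathrm i\omega g_j}=\prod_{r=0}^j\big(e^{\mathrm i\theta_r\delta_r}\big)^{n_r}.\tag{4}
$$
We approximate each $e^{\mathrm i\theta_r\delta_r}$ within $\zeta$ by a member of $\mathcal P_{3\ell M2^r}$.

For $r\ge1$, we have $|\delta_r|\le3k2^{-r}/q$, so $|\theta_r\delta_r|\le3$. Also $\mathrm i\theta_r\delta_r\in\mathcal P_{2M2^r}$, because $2|\theta_r|\le4/\epsilon\le Q$. Thus $\mathsf e(\mathrm i\theta_r\delta_r)$ is a suitable approximation.

For $r=0$, the exponent can be large, and we center it with the random network $\hat g$. Use
$$
\mathbb E\Big[e^{\mathrm i\theta_0\hat g}\;\mathsf e\big(\mathrm i\theta_0(g_0-\hat g^\circ)\big)\Big]\in\mathcal P_{2\ell M+1}\subseteq\mathcal P_{3\ell M}.
$$
At each $x$,
$$
\|\theta_0(g_0-\hat g^\circ)\|_\ell\le\frac qk\cdot\frac{s+2}q\le3 .
$$
Replacing $\mathsf e$ by the exponential therefore changes the expectation by at most $3^\ell/\ell!\le\zeta/2$. The result is within $|\theta_0|\sup|\hat g-\hat g^\circ|\le\zeta/6$ of $e^{\mathrm i\theta_0g_0}$, as required.

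The product (4) has at most $4k2^j\le8k/\epsilon$ factors, each of modulus one. Substituting their approximations gives an error of at most
$$
(1+\zeta)^{8k/\epsilon}-1\le0.08\,\epsilon\le0.16\cdot2^{-j}/q .
$$
The substituted product lies in $\mathcal P_{\ell^4M2^j}$, because
$$
\sum_{r=0}^jn_r\cdot3\ell M2^r=6k\ell(j+1)M2^j\le\ell^4M2^j .
$$

*Step 2: the ReLU.* Let $\psi$ be the $4$-periodic function equal to $(1-|t-1|)_+$ on $[-1,3]$. It is $1$-Lipschitz and equals $t_+$ on $[-1,1]$. Its Fourier series is $\psi(t)=\sum_na_ne^{\mathrm i\pi nt/2}$, with
$$
a_n=\frac14e^{-\mathrm i\pi n/2}\Big(\frac{\sin(\pi n/4)}{\pi n/4}\Big)^2,\qquad\sum_n|a_n|=\psi(1)=1 .
$$
The terms with $|n|>q2^j$ have total size at most $8/(\pi^2q2^j)\le0.82\cdot2^{-j}/q$.

Take the remaining terms of $\psi(g_j)$, replace each exponential by its approximation from Step 1, and let $h_j$ be the real part of the sum. Then $h_j\in\mathcal P_{\ell^4M2^j}$. Since $g_+=\psi(g)$,
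$$
|h_j-g_+|\le(s+0.82+0.16)\,2^{-j}/q\le(s+1)\,2^{-j}/q .\qquad∎
$$

**Proof of Theorem 2.** Let $\epsilon=\rho/(4k)$, take $\ell$ as in Lemma 3, and put $A=\ell^5$. Since $\ell=O(k+L)$, any quantity $\ell^{O(k)}$ is at most $P$ when $C$ is large enough.

For an integer $1\le q\le1/\epsilon$, let $j$ be the least integer with $2^{j/2}\ge A^kq$. Then $j\le10k\log_2\ell+\ell+1\le\ell^3$. By Lemma 2, for $s\le k$ every $g\in\mathcal H_s$ has a random approximation
$$
\hat g\in A^k\mathcal H_{s,n},\qquad n=2A^{3k}q^2,\qquad\|\hat g(x)-g(x)\|_\ell\le1/q .\tag{5}
$$
For the last assertion of the theorem, apply (5) to $h$ with $q=\lceil2/\rho\rceil$, and take $W=A^k$ and $Wf=\mathbb E\hat h$.

For the general assertion, put $\kappa=\ell^{21k}$ and distinguish two cases.

*Case 1: $B\rho\ge\kappa$.* Take
$$
q=\lfloor\min\{B\rho/\kappa,\ 1/\rho\}\rfloor,\qquad U=(2A)^k,\qquad\mathcal V=U\mathcal H_{k-1,n}.
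$$
By (5) and (N2), Lemma 3 applies. It approximates $h$ within $\rho/4$ by $\sum_jc_j\cos(u_j+\alpha_j)$, with $d\le\ell^{5k}/(q\rho)$. By (N1), each $u_j$ lies in $V\mathcal H_{k-1,dn}$, where $V=dqU$. Moreover,
$$
dn+1\le\kappa q/\rho\le B .
$$

For $\chi(t)=\cos(t+\alpha)$ and $|t|\le V$, Taylor's formula reads
$$
\chi(t)=\chi(-V)+\chi'(-V)(t+V)_++\int_{-V}^V\chi''(b)\,(t-b)_+\,db .\tag{6}
$$
For $|b|\le V$, facts (N1) and (N2) give $(u_j-b)_+\in2V\mathcal H_{k,B}$. Using Riemann sums in (6), each $\cos(u_j+\alpha_j)$ is thus a uniform limit of members of $7V^2\mathcal F_{k,B}$. Consequently $h$ is within $\rho/2$ of a member of $W\mathcal F_{k,B}$, where $W=7V^2Q^d$.

Since $V\le dQ$ and $\log Q=O(\ell\log\ell)$, we have $\log W=O(d\,\ell\log\ell)$. Finally, $B\rho\ge1$ gives $1/(B\rho^2)\le2D$, so
$$
\frac1{q\rho}\le2\max\Big\{\frac\kappa{B\rho^2},1\Big\}\le4\kappa(1+D).
$$
Hence $\log W\le\ell^{O(k)}(1+D)$.

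*Case 2: $B\rho<\kappa$.* Apply Lemma 3 with $q=U=1$, $\mathcal V=\mathcal H_1$ and $\hat g=0$. Now each $u_j$ lies in $V\mathcal H_1$ with $V=d$. So $(u_j-b)_+\in2V\mathcal H_{2,1}$, and the same use of (6) gives an ensemble of single units with $\log W=O(d\,\ell\log\ell)$. Here $d\le\ell^{5k}/\rho$ and $1/\rho=(1+B\rho)D\le2\kappa D$. Hence $\log W\le\ell^{O(k)}D$. ∎

**Proof of Corollary 1.** By (N3), the support of $\mathcal D_\rho$ is $(k,\rho)$-separable for every $k\ge3$. The margin of an ensemble is at most its edge, so Theorem 1 gives $\gamma_k(B,\rho)\le\eta(B)$.

In the other direction, if $yh(x)\ge\rho$ on $Z$, the ensemble of Theorem 2 has $yf(x)\ge\rho/(2W)$ on $Z$. Both lower bounds on $\gamma_k(B,\rho)$ follow after increasing $C$. ∎

### B.3. Consequences for the algorithm

**Proof of Theorem 3.** Apply the first part of (A3) to $\mathcal H_{k,B}$ with $t=r_k$, for every $k\ge1$. The total failure probability is at most
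$$
\sum_{k\ge1}(2n_0)^{-4^{k-1}}\le\frac1{n_0}\le\rho .
$$
Outside that event, symmetry and Theorem 1 show that every $h\in\mathcal H_{k,B}$ satisfies
$$
\Big|\frac1m\sum_iy_ih(x_i)\Big|\le\eta(B)+3r_k\le4r_k ,
$$
where we used $\eta(B)\le m^{-1/2}\le r_k$. By convexity of $\Phi$,
$$
F(\mathbf w)\ge\Phi(1)+\sum_j\big(\lambda-4\Phi'(1)\big)r_{k_j}|w_j|\ge F(\mathbf 0).
$$
AdaNet accepts a candidate only if the objective strictly decreases, so it returns $0$. ∎

**Proof of Theorem 4.** Write $\gamma=\gamma_k(B,\rho)$. Some admissible ensemble has margin at least $\gamma/2$ on the support. Multiplying it by $2(1+\log m)/\gamma$ makes its surrogate loss at most $1/m$. Every $f$ in the statement therefore has objective at most
$$
\bar F=\frac2m+\frac{2\lambda r_k(1+\log m)}\gamma .
$$
It follows that $\|\mathbf w\|_1\le\bar F/(\lambda r_1)$. By (N2) and (N3), $f$ belongs to the fixed class
$$
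\mathcal G=\frac{2\bar F}{\lambda r_1}\,\mathcal H_k,\qquad\text{for which}\qquad\mathfrak R_m(\mathcal G)\le\frac{2^k\bar F}\lambda .
$$
The fraction of sample points with $y_if(x_i)\le1$ is at most $\bar F/\Phi(0)\le2\bar F$. Since $\lambda\ge2$, the second part of (A3) gives
$$
R(f)\le(2^k+2)\bar F+\sqrt{\frac{\log(1/\delta)}{2m}},
$$
which is the stated bound. ∎

**Proof of Corollary 2.** Only first-layer units read the input, and at most $TB$ of them exist after $T$ rounds. Thus $\operatorname{sgn}f_T$ is a $TB$-query function for every sample. Apply Theorem 1 together with $R(f_T)\ge\frac12-\frac12\mathbb E[y\operatorname{sgn}f_T(x)]$. ∎
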